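\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin={26mm,26mm},vmargin={15mm,25mm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}
\title{Pursuit Makes Convex Curves Circular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer who heads straight for an evader on a closed plane curve, at $n<1$ times the evader's speed, approaches a closed curve, the pursuit cycle. This paper studies the shape of that cycle and proves four results. First, if the evader's path is convex, then the cycle is convex and encloses at least $n^2$ times as much area, with equality only for the circle. The cycle is therefore strictly rounder than any non-circular convex path. Gage's inequality is the limiting case $n\to1$. Second, if each member of an infinite chain pursues the preceding one, the leader's path is convex and the speeds decrease to zero, then the cycles shrink to a round point. For a constant speed ratio the rescaled cycles converge to a circle exponentially fast with all derivatives, as in the Gage--Hamilton theorem. Third, the cycles also shrink to a round point when the leader's path is any smooth Jordan curve, provided that all speed ratios exceed a threshold below one that depends on the curve. Fourth, this analogue of Grayson's theorem needs such a threshold: for every sufficiently small constant ratio, there is a smooth Jordan curve whose cycles never become convex.
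\end{abstract}

\section{Introduction}\label{sec:intro}
Pure pursuit is the simplest rule by which one moving agent can follow another, and it is a basic model for guidance, for formations of vehicles and for trails of animals. This paper asks what the rule does to the shape of the path being followed.

The subject goes back to Bouguer; see \cite{Barton,Bernhart} for its history. Hathaway \cite{Hathaway} found that a pursuer moving at $n<1$ times the speed of an evader on a circle approaches the same circle scaled by $n$. For an ellipse, Yoshihara observed numerically that the limit is not the scaled ellipse \cite{Y24}. He then proved that a unique periodic solution exists and is exponentially stable \cite{Y26}, and he proposed characterizing the long-term shape of the trajectory for more general closed curves. His theorems do not describe that shape, and they do not say whether Hathaway's phenomenon is peculiar to the circle.

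Several results indicate that pursuit simplifies curves. Chains of pursuers straighten a trail between two points \cite{Bruckstein}, the total curvature of a pursuer is controlled by that of the evader \cite{ABG}, and cyclic pursuit on a compact manifold of non-positive curvature collapses or tends to a closed geodesic \cite{Gekhtman}. Linear rendezvous laws have been modeled on curve shortening \cite{SBF}. For the curve shortening flow itself, Gage \cite{Gage83,Gage84} showed that the isoperimetric quotient of a convex curve improves and tends to that of a circle. Gage and Hamilton \cite{GH} obtained smooth convergence to a round point, and Grayson \cite{Grayson} showed that every smooth Jordan curve becomes convex. We prove counterparts of these three theorems for pure pursuit. We know of no earlier isoperimetric comparison between a pursuit cycle and the path that generates it.

Our setting is as follows.
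\begin{enumerate}
\item A leader runs around a closed rectifiable plane curve $\E=\P_0$ with speed $v_0=1$.
\item For $j\ge1$, the $j$th pursuer always heads for the $(j-1)$th.
\item The speeds $v_j$ are constant in time, and $n_j:=v_j/v_{j-1}\in(0,1)$.
\end{enumerate}
As time tends to infinity, the $j$th pursuer approaches a periodic motion $\P_j$, its \emph{cycle}, which does not depend on the initial positions (Proposition~\ref{prop:cycle}). For a single pursuer we write $\P$ and $n$. With $L$ denoting length and $A$ enclosed area, we have $L(\P)=nL(\E)$. The results are these.
\begin{enumerate}
\item[(A)] If $\E$ is convex, with no smoothness assumed, then $\P$ is convex and
\[
A(\P)\ge n^2A(\E),
\]
with equality only for the circle (Theorem~\ref{thm:area}). Among rectifiable Jordan curves on whose cycle no capture occurs, only the circle is similar to its cycle (Corollary~\ref{cor:rigid}).
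\item[(B)] If $\E$ is convex and $v_j\to0$, then the cycles shrink to a point and, after division by $v_j$, converge uniformly to a circle centered at that point. The error is at most $C\exp(-c\sum_{i\le j}(1-n_i))$, with constants depending on the isoperimetric quotient of $\E$. If $\sup n_j<1$, all derivatives converge at this rate as well (Theorem~\ref{thm:round}).
\item[(C)] If $\E$ is a smooth Jordan curve, $v_j\to0$, and all $n_j$ are sufficiently close to $1$ in terms of $\E$, then the cycles become convex and shrink to a round point (Theorem~\ref{thm:jordan}).
\item[(D)] For every sufficiently small constant ratio $n_j=n$, there is a smooth Jordan curve none of whose cycles is convex (Theorem~\ref{thm:counter}).
\end{enumerate}

The central result is (A). It holds for every $n\in(0,1)$, although the cycle depends nonlocally on the whole path and no formula for it is available. Its proof has two ingredients. First, we cut the cycle at two points at which the tangents are parallel and the two players are equally far apart. This adapts the cut used by Gage in \cite{Gage83}. Second, on each half we write the excess area exactly as an integral of $1-\cos(\zeta(s)-\zeta(t))$, where $\zeta$ is the angle between the two velocities, against a kernel that is positive by Ptolemy's theorem. The inequality for one half is closely related to Gage's inequality in normed planes \cite{Gage93,MaZeng}, and the sign of the kernel is an instance of the Pl\"ucker-type inequalities for mixed areas \cite{AS}. The exact formula also yields a stability estimate that is uniform in $n$, and this gives (B) for arbitrary speeds tending to zero.

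Section~\ref{sec:form} defines the cycles, and Section~\ref{sec:system} derives the equations and basic properties of the cycle of a convex path. Section~\ref{sec:convex} proves (A) and (B), and Section~\ref{sec:nonconvex} proves (C) and (D). Section~\ref{sec:compare} compares (A) with Gage's inequality and with the computations of \cite{Y26}.

\section{Formulation}\label{sec:form}
We identify the plane with $\mathbb C$, put $F(z):=z/|z|$ and $z\times w:=\operatorname{Im}(\bar zw)$, and use a prime for $d/dt$.

\begin{definition}
A \emph{closed path of speed $v$} is a $2\pi$-periodic Lipschitz map $\E:\mathbb R\to\mathbb C$ with $|\E'|=v$ a.e. It is \emph{convex} if in one period it runs once around the boundary of a compact convex set with non-empty interior. If $\E$ is any Lipschitz curve of constant speed $v$ and $0<w<v$, a \emph{pursuer of $\E$ of speed $w$} is a $w$-Lipschitz curve $\P$ with
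\begin{equation}\label{eq:law}
\P'=wF(\E-\P)\quad\text{a.e.}
\end{equation}
\end{definition}

Fixing the period is only a choice of scale. For any $w$-Lipschitz curve $\P$, the set $\{\P=\E\}$ is null, since $\P'=\E'$ a.e.\ on it. So \eqref{eq:law} makes sense, and the chase simply continues after a meeting.

This remark, together with the Arzel\`a--Ascoli and dominated convergence theorems, gives a \emph{compactness principle}. If $\E_m\to\E$ locally uniformly, all of speed $v$, then any locally bounded sequence of pursuers of the $\E_m$ of speed $w$ has a subsequence converging locally uniformly to a pursuer of $\E$. Replacing $F(z)$ by $z/\sqrt{|z|^2+1/m}$, we obtain in the same way a pursuer with any given initial position. If a closed disc contains $\E$, the distance from a pursuer to that disc never increases.

The next proposition is preliminary. It rests on the non-expansiveness of pursuit, for which see \cite{Jun} and \cite{Y26}.

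\begin{proposition}\label{prop:cycle}
Let $\E$ be a closed path of speed $v$, and let $0<w<v$.
\begin{enumerate}
\item[\textup{(a)}] There is exactly one bounded pursuer $\P:\mathbb R\to\mathbb C$ of speed $w$. It is $2\pi$-periodic and lies in every closed disc containing $\E$. We call it the \emph{cycle} of $\E$.
\item[\textup{(b)}] For fixed $v$ and $w$, the map $\E\mapsto\P$ is continuous in the uniform norm.
\item[\textup{(c)}] Let $\widetilde\E$ have speed $v$ on $[0,\infty)$, with $\widetilde\E(t)-\E(t)\to0$ as $t\to\infty$. Then every pursuer $\widetilde\P$ of $\widetilde\E$ of speed $w$ satisfies $\widetilde\P(t)-\P(t)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Start pursuers at the times $-m$ in a disc containing $\E$. A subsequence converges to a pursuer on $\mathbb R$ lying in that disc.

For two bounded pursuers $\P_a,\P_b$, put $Z_a=\E-\P_a$ and $Z_b=\E-\P_b$. Then
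\[
\bigl(|\P_a-\P_b|^2\bigr)'=-w\bigl(|Z_a|+|Z_b|\bigr)\,|F(Z_a)-F(Z_b)|^2\le0 .
\]
Let $d$ be the limit of $|\P_a-\P_b|$ as $t\to-\infty$. Shifting time by $-2\pi m$ and passing to a limit, we obtain two bounded pursuers at constant distance $d$. For this pair $F(Z_a)=F(Z_b)$ a.e., so $Z_a-Z_b$ is a constant $z$ with $|z|=d$. Suppose $d>0$. Then $Z_a=xz$ and $Z_b=(x-1)z$ for a continuous real function $x$ that avoids $(0,1)$. Hence $F(Z_a)$ is constant a.e., and $\P_a$ is unbounded. This contradiction shows that $d=0$, which proves uniqueness. Periodicity follows from uniqueness.

(b) This follows from (a) and the compactness principle.

(c) The curve $\widetilde\P$ is bounded. If the assertion failed, its shifts by suitable multiples of $2\pi$ would converge to a bounded pursuer of $\E$ other than $\P$.
\end{proof}

Given speeds $1=v_0>v_1>\cdots$ and a closed path $\P_0=\E$ of unit speed, let $\P_j$ be the cycle of speed $v_j$ of $\P_{j-1}$. By (c) and induction, the $j$th member of the chain of Section~\ref{sec:intro} is asymptotic to $\P_j$ from any initial configuration. Taking cycles commutes with similarities of the plane, so a single step can always be rescaled to an evader of unit speed.

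\section{Derivation of the Dynamical System}\label{sec:system}
\subsection{The dynamical system}
Let $\E$ have unit speed, let $\P$ be its cycle of speed $n$, and put $\rho:=|\E-\P|$. Where $\rho>0$, we write as in \cite{Y26}
\[
\E'=e^{i\varphi},\qquad \P'=ne^{i\theta},\qquad \E-\P=\rho e^{i\theta},\qquad\zeta:=\varphi-\theta .
\]
We also abbreviate
\[
U:=\cos\zeta,\qquad V:=\sin\zeta,\qquad k:=\sqrt{1-n^2},
\]
and note that $1-n\le k^2\le k$. Differentiating $\E-\P=\rho e^{i\theta}$ gives
\begin{equation}\label{eq:sys}
\rho'=U-n,\qquad \rho\,\theta'=V .
\end{equation}
For $\E=e^{it}$ the cycle is Hathaway's circle $\P=ne^{i(t-\arccos n)}$, on which $\rho=k$.

\subsection{The cycle of a convex path}
After a reflection, we may assume that a convex path runs counterclockwise. Step~3 of the next proof adapts the argument of \cite{Y26} that excludes capture inside an ellipse.

\begin{proposition}\label{prop:convex}
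Let $\E$ run counterclockwise with unit speed around a convex body $K$. Then $\P$ lies in the interior of $K$, and $\theta'$ is bounded between two positive constants. The cycle is a counterclockwise convex path, and
\begin{equation}\label{eq:sweep}
A(\E)-A(\P)=\frac12\int_0^{2\pi}\rho^2\theta'\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $g$ range over the affine functions with $|\nabla g|=1$ that are non-negative on $K$. By \eqref{eq:law},
\begin{equation}\label{eq:affine}
g(\P)'=\frac n\rho\bigl(g(\E)-g(\P)\bigr)\quad\text{a.e.}
\end{equation}

\textbf{Step 1: $\P$ lies in $K$.} The periodic function $g(\P)$ is strictly increasing wherever it is negative, so it has no negative minimum.

\textbf{Step 2: $\P$ enters the interior.} Let $(\alpha,\beta)$ be a component of $\{\rho>0\}$, and suppose that $\P\in\partial K$ on it. Given $t\in(\alpha,\beta)$, choose $g$ with $g(\P(t))=0$. Variation of constants in \eqref{eq:affine} shows that $g(\E)=0$ on $(\alpha,t)$. As $t$ is arbitrary, $\E$ moves along a straight segment throughout $(\alpha,\beta)$. The interval is therefore bounded, and $\P=\E$ at its ends. This gives $\beta-\alpha=|\E(\beta)-\E(\alpha)|\le n(\beta-\alpha)$, which is false.

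\textbf{Step 3: $\P$ stays in the interior.} Let $\P(t_0)$ be an interior point and put $\eta:=\dist(\P,\partial K)=\min_g g(\P)$. Until the first zero of $\rho$ after $t_0$, \eqref{eq:affine} gives
\begin{equation}\label{eq:depth}
\eta(t)\ge\eta(t_0)\exp\Bigl(-n\int_{t_0}^t\frac{ds}{\rho}\Bigr)>0 .
\end{equation}
Choose $\varphi$ non-decreasing, with jumps smaller than $\pi$ and $\varphi(t+2\pi)=\varphi(t)+2\pi$. The quantity $\rho\sin(\varphi-\theta)$ is the distance from $\P$ to the supporting line of $K$ at $\E$ with direction $\varphi$, so it is at least $\eta$. The same holds for the intermediate directions at a corner. Hence a continuous branch of $\theta$ satisfies $0<\zeta<\pi$, and it is increasing by \eqref{eq:sys}.

Suppose that $\rho$ has a first zero $t_c>t_0$. The monotone functions $\varphi$ and $\theta$ are bounded on $[t_0,t_c)$, so $\zeta$ has a limit as $t\uparrow t_c$. Since $\rho$ is Lipschitz, $\int^{t_c}dt/\rho=\infty$, whereas $\int^{t_c}V\,dt/\rho=\int^{t_c}\theta'\,dt<\infty$. The limit is therefore $0$ or $\pi$. If it is $0$, then $\rho'>0$ near $t_c$, which is impossible. If it is $\pi$, then \eqref{eq:sys} and \eqref{eq:depth} give
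\[
1\ge\frac{\eta(t)}{\rho(t)}\ge\frac{\eta(t_0)}{\rho(t_0)}\exp\Bigl(-\int_{t_0}^t\frac{U}{\rho}\,ds\Bigr)\longrightarrow\infty .
\]
So $\rho$ does not vanish after $t_0$. By \eqref{eq:depth} and periodicity, $\min\eta>0$.

\textbf{Step 4: convexity and area.} We now have $\eta/\rho^2\le\theta'\le1/\rho$. Since $0<\zeta<\pi$, the angle $\theta$ increases by exactly $2\pi$ in a period, and so $\P$ is convex. Finally, put $Z=\rho e^{i\theta}$. Integration by parts gives
\[
2A(\E)=\int(\P+Z)\times(\P+Z)'\,dt=2A(\P)+2\int Z\times\P'\,dt+\int Z\times Z'\,dt .
\]
Here $Z\times\P'=0$ and $Z\times Z'=\rho^2\theta'$.
\end{proof}

Formula \eqref{eq:sweep} is the classical formula for the area swept by tangent segments; compare \cite{FLT}, where the segments have constant length.

\section{Analysis for Convex Paths}\label{sec:convex}
The isoperimetric quotient of a convex path is $q:=4\pi A/L^2\in(0,1]$. For an evader of unit speed, $q(\E)=A(\E)/\pi$ and $q(\P)=A(\P)/(\pi n^2)$.

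\subsection{The area inequality}
\begin{theorem}[Pursuit increases the isoperimetric quotient]\label{thm:area}
Let $\E$ be a convex closed path, let $0<n<1$, and let $\P$ be the cycle with speed ratio $n$. Then $A(\P)\ge n^2A(\E)$, that is, $q(\P)\ge q(\E)$. Equality holds if and only if $\E$ is a circle.
\end{theorem}

We take $\E$ counterclockwise and of unit speed. By Proposition~\ref{prop:convex}, $\theta$ is a bi-Lipschitz function of $t$, so $\rho$ is a $2\pi$-periodic Lipschitz function of $\theta$. The difference $\rho(\theta+\pi)-\rho(\theta)$ changes sign when $\theta$ increases by $\pi$, so it vanishes somewhere. Hence a period splits into two time intervals $I_1,I_2$, on each of which $\theta$ increases by $\pi$ and $\rho$ has equal values at the two ends.

Let $I$ be either interval. For $s,t\in I$ and bounded functions $f,g$ on $I$, define
\[
G(s,t):=\tfrac12\bigl|\sin(\theta(s)-\theta(t))\bigr|,\qquad
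\widehat f(s):=\int_I G(s,t)f(t)\,dt,\qquad
B(f,g):=\int_I\widehat f\,g\,dt .
\]
The form $B$ is symmetric. We attach the index $1$ or $2$ to quantities on $I_1$ or $I_2$ when necessary. The area between the arc $\P(I)$ and its chord is
\[
\frac{n^2}2\iint_{s<t}\sin(\theta(t)-\theta(s))\,ds\,dt=\frac{n^2}2B(1,1).
\]
The two arcs have the same chord, so
\begin{equation}\label{eq:Bsum}
B_1(1,1)+B_2(1,1)=\frac{2A(\P)}{n^2}=2\pi q(\P).
\end{equation}
Put $D:=k^2B(1,1)-\int_I\rho^2\,d\theta$. By \eqref{eq:sweep} and \eqref{eq:Bsum},
\begin{equation}\label{eq:Dsum}
D_1+D_2=2\Bigl(\frac{A(\P)}{n^2}-A(\E)\Bigr)=2\pi\bigl(q(\P)-q(\E)\bigr).
\end{equation}
We shall show that each of $D_1,D_2$ is non-negative.

\begin{lemma}[two identities on a half-turn]\label{lem:half}
On $I$,
\[
B(V,U-n)=0,\qquad B(V,V)-B(U-n,U-n)=\int_I\rho^2\,d\theta .
\]
\end{lemma}

\begin{proof}
By the choice of $I$, the restriction of $\rho$ to $I$ is a Lipschitz function of $\theta\in\mathbb R/\pi\mathbb Z$. Let $H$ be its convolution with $\frac12|\sin\theta|$ on this circle. Then $H_{\theta\theta}+H=\rho$, because $\frac12|\sin\theta|$ is the fundamental solution of this operator on $\mathbb R/\pi\mathbb Z$. By \eqref{eq:sys}, $V\,dt=\rho\,d\theta$ and $(U-n)\,dt=\rho_\theta\,d\theta$. Hence $\widehat V=H$ and $\widehat{U-n}=H_\theta$. Integrating over the circle, we obtain
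\[
B(V,U-n)=\int H_\theta(H+H_{\theta\theta})\,d\theta=0
\]
and
\[
B(V,V)-B(U-n,U-n)=\int(H\rho-H_\theta\rho_\theta)\,d\theta=\int(H+H_{\theta\theta})\rho\,d\theta=\int\rho^2\,d\theta.\qedhere
\]
\end{proof}

Define
\begin{align}
T(s,t;y,z)&:=G(s,y)G(t,z)+G(s,z)G(t,y)-G(s,t)G(y,z),\notag\\
N(s,t)&:=\iint_{I^2}T(s,t;y,z)\,V(z)\,dy\,dz
=\widehat1(s)\widehat V(t)+\widehat V(s)\widehat1(t)-B(1,V)\,G(s,t).\label{eq:N}
\end{align}
Represent $t\in I$ by the point $e^{2i\theta(t)}$ of the unit circle. Then $4G(s,t)$ is the distance between the points representing $s$ and $t$, so Ptolemy's inequality gives $T\ge0$. If $y$ and $z$ lie on the same one of the arcs bounded by $s$ and $t$, then Ptolemy's equality gives
\begin{equation}\label{eq:ptolemy}
T(s,t;y,z)=2\min\{G(s,y)G(t,z),\,G(s,z)G(t,y)\}.
\end{equation}
Since $V>0$, it follows that $N>0$ everywhere.

\begin{lemma}[exact formula for the excess area]\label{lem:key}
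On $I$,
\begin{equation}\label{eq:key}
B(1,V)\,D=\iint_{I^2}N(s,t)\,\bigl(1-\cos(\zeta(s)-\zeta(t))\bigr)\,ds\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:N}, every bounded $f$ satisfies
\[
N[f]:=\iint N(s,t)f(s)f(t)\,ds\,dt=2B(1,f)B(V,f)-B(1,V)B(f,f).
\]
Thus $N[1]=B(1,V)B(1,1)$ and $N[V]=B(1,V)B(V,V)$. The first identity of Lemma~\ref{lem:half} says that $B(V,U)=nB(1,V)$, so
\[
N[U]=B(1,V)\bigl(2nB(1,U)-B(U,U)\bigr)=B(1,V)\bigl(n^2B(1,1)-B(U-n,U-n)\bigr).
\]
The right-hand side of \eqref{eq:key} is $N[1]-N[U]-N[V]$, which equals
\[
B(1,V)\bigl(k^2B(1,1)+B(U-n,U-n)-B(V,V)\bigr).
\]
By the second identity of Lemma~\ref{lem:half}, this is $B(1,V)D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Since $B(1,V)>0$ and $N>0$, Lemma~\ref{lem:key} gives $D_1,D_2\ge0$. The inequality follows from \eqref{eq:Dsum}. If equality holds, then $\zeta$ is constant a.e.\ on each $I$. As $\int_I(U-n)\,dt=0$, we get $U=n$ a.e. By \eqref{eq:sys}, $\rho$ and $\theta'$ are then constant, so $\P$ and $\E=\P+\rho e^{i\theta}$ are circles. Conversely, Hathaway's solution gives equality.
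\end{proof}

We deduce a converse to Hathaway's result in which convexity is not assumed. The comparison of total curvatures used in its proof is in the spirit of \cite{ABG}.

\begin{corollary}\label{cor:rigid}
Let $\E$ run once around a rectifiable Jordan curve, let $0<n<1$, and suppose that its cycle satisfies $\P(t)\ne\E(t)$ for all $t$. If the trace of $\P$ is similar to that of $\E$, then $\E$ is a circle.
\end{corollary}

\begin{proof}
Since $\rho>0$, the cycle is a $C^{1,1}$ immersion. Its trace is a Jordan curve, which it therefore covers some number $m\ge1$ of times. By similarity $\E$ is also $C^{1,1}$, and $\int|\theta'|=m\int|\varphi'|$ over a period.

The function $\omega:=\dist(\zeta,2\pi\mathbb Z)\in[0,\pi]$ is periodic and Lipschitz, and
\[
\omega'=\sgn(V)\,\zeta'=\sgn(V)\,\varphi'-|\theta'|\quad\text{a.e.}
\]
Integration gives $\int|\theta'|=\int\sgn(V)\varphi'\le\int|\varphi'|$. Hence $m=1$ and $\sgn(V)\varphi'=|\varphi'|$ a.e., so that $\omega'\ge-(\sin\omega)/\rho$. By Gronwall's inequality, if $\omega=0$ at some time then $\omega=0$ at all earlier times, and if $\omega=\pi$ at some time then $\omega=\pi$ at all later times. Either case would make $\theta$ constant, which is impossible for a closed curve. So $V$ has a fixed sign, $\varphi$ is monotone, and $\E$ is convex. Similarity gives $q(\P)=q(\E)$, and Theorem~\ref{thm:area} applies.
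\end{proof}

\subsection{A stability estimate uniform in $n$}
To treat arbitrary speeds, we need to know that a step with ratio $n$ improves the quotient in proportion to $k^2$. A bar denotes the mean over a period.

\begin{proposition}\label{prop:stab}
For every $q_0\in(0,1]$ there are $c,C>0$ such that, for all $n\in(0,1)$ and all convex closed paths $\E$ of unit speed with $q(\E)\ge q_0$,
\begin{equation}\label{eq:stab}
q(\P)-q(\E)\ge c\,k^2\bigl(1-q(\P)\bigr),\qquad
|\overline\E-\overline\P|\le Ck\sqrt{q(\P)-q(\E)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $u:=\rho/k$. On each of the two intervals $I$, put
\[
\ell:=|I|,\qquad x:=\int_Iu\,d\theta=\frac1k\int_IV\,dt,\qquad d:=\frac D{k^2}=B(1,1)-\int_Iu^2\,d\theta\ge0 .
\]
Note that $\ell_1+\ell_2=2\pi$ and $\int_IU\,dt=n\ell$.

\textbf{Step 1: the variation of $u$.} We have $(1-nU)^2=k^2V^2+(U-n)^2$ and $\int_I(1-nU)\,dt=k^2\ell$. The triangle inequality for the integral of the vector $(kV,|U-n|)$ gives
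\begin{equation}\label{eq:var}
x\le\ell,\qquad \Var_Iu\le k\sqrt{\ell^2-x^2}.
\end{equation}
The mean of $u$ with respect to $\theta$ is $x/\pi\le2$, and its oscillation is at most $\frac12\Var_Iu\le\pi$. Hence $u\le6$.

\textbf{Step 2: a lower bound for $d$.} In this step $c_1,c_2,\dots$ are absolute positive constants. Fix $s,t\in I$. Remove from $\mathbb R/\pi\mathbb Z$ the points within distance $x/48$ of $\theta(s)$ or $\theta(t)$. Since $u\le6$, they carry at most $x/2$ of the measure $u\,d\theta$. At most two arcs remain, so one of them corresponds to a set $J\subset I$ with $\int_JV\,dt\ge kx/4$. By the Cauchy--Schwarz inequality,
\[
\frac{k^2x^2}{16}\le\int_J(1+U)\,dt\int_I(1-U)\,dt\le2|J|(1-n)\ell\le4\pi k^2|J| .
\]
Thus $|J|\ge c_1x^2$. For $y,z\in J$, \eqref{eq:ptolemy} gives $T\ge\frac12\sin^2(x/48)\ge c_2x^2$. Therefore $N(s,t)\ge c_3kx^5$. Moreover $B(1,V)\le\pi kx$, and
\[
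\iint_{I^2}\bigl(1-\cos(\zeta(s)-\zeta(t))\bigr)\,ds\,dt=\ell^2-n^2\ell^2-k^2x^2=k^2(\ell^2-x^2).
\]
Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:dlow}
d\ge c_4\,x^4(\ell^2-x^2)\ge c_4\,x^5(\ell-x).
\end{equation}

\textbf{Step 3: combining the two halves.} We claim that there is $c_0=c_0(q_0)>0$ with
\begin{equation}\label{eq:claim}
d_1+d_2\ge c_0\,(2\pi-x_1-x_2).
\end{equation}
Otherwise there is a sequence of pairs $(\E,n)$ violating \eqref{eq:claim} with $c_0\to0$. Along it $d_1+d_2\to0$. By \eqref{eq:dlow}, after passing to a subsequence and relabeling, $x_1\to0$. Consequently
\begin{equation}\label{eq:B1}
B_1(1,1)\le d_1+6x_1\longrightarrow0 .
\end{equation}
By \eqref{eq:Bsum}, $d_2+6x_2\ge B_2(1,1)\ge2\pi q_0-o(1)$, so eventually $x_2\ge q_0$. Then \eqref{eq:dlow} and \eqref{eq:var} show that $\Var_{I_2}u\to0$. The common value of $u$ at the two cuts is therefore eventually at least $q_0/4$.

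Let $t_1$ be the right endpoint of $I_1$, and take $\widehat1$ with respect to $I_1$. The distance between the tangents of $\P/n$ at the two cuts is $W=2\,\widehat1(t_1)\le\ell_1$. The curve $\P/n$ has diameter at most $\pi$ and area at least $\pi q_0$, so $W\ge q_0$. Hence $J:=[t_1-q_0/8,\,t_1]$ is contained in $I_1$. Since $u'\le(1-n)/k\le1$, we have $u\ge q_0/8$ on $J$. It follows that $\theta$ varies by at most $8x_1/q_0\to0$ on $J$, and so $\widehat1\ge q_0/2-o(1)$ there. This gives $B_1(1,1)\ge q_0^2/16-o(1)$, contradicting \eqref{eq:B1}.

\textbf{Step 4: conclusion.} By the Cauchy--Schwarz inequality, $d_1,d_2\ge0$ and \eqref{eq:Bsum},
\[
(x_1+x_2)^2\le2\pi\int_{I_1\cup I_2}u^2\,d\theta\le4\pi^2q(\P).
\]
So $2\pi-x_1-x_2\ge\pi(1-q(\P))$, and \eqref{eq:Dsum} and \eqref{eq:claim} give the first part of \eqref{eq:stab}. Since $\int_0^{2\pi}e^{i\theta}\,dt=0$, the difference $\overline\E-\overline\P$ is the mean of $(\rho-\rho(0))e^{i\theta}$. By \eqref{eq:var}, \eqref{eq:claim} and \eqref{eq:Dsum}, with $C$ changing from place to place,
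\[
|\overline\E-\overline\P|\le k\,(\Var_{I_1}u+\Var_{I_2}u)\le Ck^2\sqrt{2\pi-x_1-x_2}\le Ck\sqrt{q(\P)-q(\E)} .\qedhere
\]
\end{proof}

\subsection{Convergence to a round point}
\begin{theorem}[Round point]\label{thm:round}
Let $\E$ be a counterclockwise convex closed path of unit speed, and let $1=v_0>v_1>\cdots\to0$. Then all the cycles $\P_j$ are convex. There are a point $p$, real numbers $\alpha_j$, and constants $c,C>0$ depending only on $q(\E)$, such that
\begin{equation}\label{eq:round}
\sup_t\Bigl|\frac{\P_j(t)-p}{v_j}-e^{i(t+\alpha_j)}\Bigr|\le C\varepsilon_j,\qquad
\varepsilon_j:=\exp\Bigl(-c\sum_{i=1}^j(1-n_i)\Bigr)\longrightarrow0 .
\end{equation}
If moreover $\sup n_j<1$, then for each $m$ and all sufficiently large $j$, the cycle $\P_j$ is of class $C^m$ and \eqref{eq:round} holds in the $C^m$ norm, with $C$ depending also on $m$ and $\sup n_j$.
\end{theorem}

\begin{proof}
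\textbf{Step 1: the quotient.} By Proposition~\ref{prop:convex} and Theorem~\ref{thm:area}, every $\P_j$ is convex and $q(\P_j)\ge q(\E)$. Put $\delta_j:=1-q(\P_j)$ and $k_j^2:=1-n_j^2$. Proposition~\ref{prop:stab} gives $\delta_{j-1}\ge(1+c'k_j^2)\delta_j$ with $c'=c'(q(\E))>0$. Hence $\delta_j\le\varepsilon_j^2$ for a suitable $c$. Since $\prod n_i=0$, we have $\sum(1-n_i)=\infty$, so $\varepsilon_j\to0$.

\textbf{Step 2: the center.} We have $v_{i-1}^2k_i^2=v_{i-1}^2-v_i^2$. The second part of \eqref{eq:stab} and the Cauchy--Schwarz inequality give
\[
\sum_{i>j}|\overline\P_{i-1}-\overline\P_i|\le C\sum_{i>j}\sqrt{v_{i-1}^2-v_i^2}\,\sqrt{\delta_{i-1}-\delta_i}\le Cv_j\sqrt{\delta_j}.
\]
So $\overline\P_j$ converges to a point $p$, and $|\overline\P_j-p|\le Cv_j\varepsilon_j$.

\textbf{Step 3: the shape.} We follow Hurwitz's proof of the isoperimetric inequality. Write $\gamma_j:=(\P_j-p)/v_j=\sum_ha_he^{iht}$. Then $\sum h^2|a_h|^2=1$ and $\sum h|a_h|^2=q(\P_j)$, so
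\[
\delta_j=\sum_hh(h-1)|a_h|^2\ge\frac12\sum_{h\ne1}h^2|a_h|^2 .
\]
Therefore $\sum_{h\ne0,1}|a_h|\le C\sqrt{\delta_j}$ and $0\le1-|a_1|\le2\delta_j$. Step~2 bounds $a_0$, and \eqref{eq:round} follows with $\alpha_j=\arg a_1$.

\textbf{Step 4: the derivatives.} Let $\sup n_j<1$. The pursuit law reads
\[
\gamma_j'=F(\gamma_{j-1}-n_j\gamma_j).
\]
Suppose that \eqref{eq:round} holds in $C^m$ for all large $j$. As $\varepsilon_{j-1}\le e^c\varepsilon_j$, we have in $C^m$
\[
\gamma_{j-1}-n_j\gamma_j=b_je^{it}+O(\varepsilon_j),\qquad b_j:=e^{i\alpha_{j-1}}-n_je^{i\alpha_j},
\]
and $1-\sup n_i\le|b_j|\le2$. Since $F$ is smooth away from $0$, it follows that $\gamma_j'=F(b_j)e^{it}+O(\varepsilon_j)$ in $C^m$ for large $j$. Comparing the coefficients of $e^{it}$ gives $F(b_j)=ie^{i\alpha_j}+O(\varepsilon_j)$. Thus \eqref{eq:round} holds in $C^{m+1}$, and induction finishes the proof.
\end{proof}

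\section{Analysis for Non-convex Paths}\label{sec:nonconvex}
In this section, ``smooth'' means $C^\infty$ and $\|\cdot\|$ is the supremum norm. A smooth Jordan curve is scaled to length $2\pi$ and parametrized counterclockwise by arc length.

\subsection{Speed ratios close to one}
\begin{lemma}[one short step]\label{lem:step}
Let $M\ge1$, and let $\E$ be a smooth closed path of unit speed with turning number one and curvature $\kappa=\varphi'$, where $\|\kappa\|\le M$. If $k$ is sufficiently small in terms of $M$, then the cycle is smooth with turning number one, and $\rho$ and $\lambda:=\theta'$ satisfy
\[
\frac k{4M}\le\rho\le3k,\qquad\rho'=O(k^2),\qquad\|\lambda\|\le2M,\qquad
1+\|\lambda'\|\le\bigl(1+O(k^2)\bigr)\bigl(1+\|\kappa'\|\bigr).
\]
The implied constants depend only on $M$.
\end{lemma}

\begin{proof}
For $\rho>0$ and $|\zeta|<\pi/2$, put $\lambda=V/\rho$. The equations $\rho'=U-n$, $\zeta'=\kappa-V/\rho$ are then equivalent to
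\begin{equation}\label{eq:rl}
\rho'=U-n,\qquad\rho\lambda'=U(\kappa-2\lambda)+n\lambda,\qquad U=\sqrt{1-\rho^2\lambda^2}.
\end{equation}
Start at $t=0$ in the rectangle $R=[k/(4M),2k]\times[-2M,2M]$. As long as $\rho\le3k$ and $|\lambda|\le2M$, we have $U=1-O(k^2)$ and $\rho'=O(k^2)$. At $\lambda=\pm2M$ we have $\pm\rho\lambda'\le-3MU+2M<0$. At $\rho=k/(4M)$ we have $\rho^2\lambda^2<k^2$, and so $\rho'>0$. Hence, for small $k$, the solution satisfies $k/(4M)\le\rho\le3k$, $|\lambda|\le2M$ and $\rho=\rho(0)+O(k^2)$ on $[0,2\pi]$.

If $\rho(0)\le3k/2$, then $\rho(2\pi)\le2k$. Suppose that $\rho(0)\ge3k/2$. Since $\int\lambda\,dt=2\pi-\zeta(2\pi)+\zeta(0)=2\pi+O(k)$, we have $\int\lambda^2\,dt\ge2\pi-O(k)$. Using $1-U\ge\rho^2\lambda^2/2$, we obtain
\[
\rho(2\pi)-\rho(0)\le2\pi k^2-\frac12\int_0^{2\pi}\rho^2\lambda^2\,dt\le2\pi k^2\Bigl(1-\frac98+O(k)\Bigr)<0 .
\]
So the period map sends $R$ into itself, and Brouwer's theorem gives a periodic solution of \eqref{eq:rl}. The curve $\E-\rho e^{i(\varphi-\zeta)}$ is a smooth periodic pursuer with turning number one. It is the cycle by Proposition~\ref{prop:cycle}.

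Differentiating \eqref{eq:rl} gives
\[
\rho\lambda''+(3U-2n)\lambda'=U\kappa'+U'(\kappa-2\lambda),\qquad U'=-\frac{\rho\lambda(\rho\lambda)'}U=O(k^2)(1+|\lambda'|).
\]
At a point where $|\lambda'|$ is largest, $\lambda''=0$, and the last estimate of the lemma follows.
\end{proof}

We use the following form of the theorems of Gage--Hamilton \cite{GH} and Grayson \cite{Grayson}. A smooth Jordan curve evolves under the curve shortening flow through smooth Jordan curves $\Gamma(\tau)$, $0\le\tau<\tau_{\max}$. Their lengths decrease strictly to zero, and their curvature is positive for $\tau$ near $\tau_{\max}$.

\begin{theorem}[Jordan curves]\label{thm:jordan}
For every smooth Jordan curve $\E$ there is $\epsilon>0$ with the following property. If $v_j\to0$ and $1-\epsilon\le n_j<1$ for all $j$, then some $\P_J$ is a counterclockwise convex path. Consequently, Theorem~\ref{thm:round} applies to the chain starting at $\P_J/v_J$, and the cycles shrink to a round point.
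\end{theorem}

\begin{proof}
Let $\Gamma$ be the flow of $\E$. Choose $0<\tau_*<\tau^*<\tau_{\max}$ such that $\Gamma(\tau_*)$ has positive curvature. Let $M-1$ be the largest absolute curvature of the curves $\Gamma(\tau)$, $\tau\le\tau^*$, each rescaled to length $2\pi$. Put $v_*:=L(\Gamma(\tau^*))/(4\pi)$. Constants below depend only on $\E$ and these choices.

\textbf{Step 1: bounds up to a stopping index.} Let $\kappa_j$ be the curvature of $\P_j/v_j$, and put
\[
h_j:=\tfrac12|\P_{j-1}(0)-\P_j(0)|^2,\qquad\tau_j:=h_1+\dots+h_j .
\]
Let $J$ be the first index $j$ at which $\|\kappa_j\|>M$, or $v_j<v_*$, or $\tau_j\ge\tau_*$. It exists because $v_j\to0$. For small $\epsilon$, Lemma~\ref{lem:step} applies successively to the steps $1,\dots,J$. It gives $h_j=O(k_j^2)$ and $\frac12|\P_{j-1}-\P_j|^2=h_j+O(k_j^3)$. In particular $\tau_J\le\tau_*+O(\epsilon)<\tau^*$. Also $v_J\ge v_*/2$, so
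\begin{equation}\label{eq:ksum}
\sum_{j\le J}k_j^2\le-2\sum_{j\le J}\log n_j\le2\log(2/v_*).
\end{equation}
By the lemma, $\|\kappa_j\|\le2M$ and $\|\kappa_j'\|\le C$ for $j\le J$. Thus these cycles are bounded in $C^3$.

\textbf{Step 2: the cycles follow the flow.} The expansion in this step is the one behind the game interpretation of curvature flow in \cite{KS}. The signed distance $\Phi(z,\tau)$ from $z$ to $\Gamma(\tau)$ is smooth in a tube of fixed width around the flow for $\tau\le\tau^*$. On $\Gamma(\tau)$ it satisfies $\Delta\Phi=\partial_\tau\Phi$, so $|\Delta\Phi-\partial_\tau\Phi|\le C|\Phi|$ in the tube. Put $e_j:=\max_t|\Phi(\P_j(t),\tau_j)|$, so that $e_0=0$.

Suppose that $e_{j-1}$ is small, and let $t$ realize $e_j$. The direction $e^{i\theta}$ of $\P_j'(t)$ is then orthogonal to $\nabla\Phi$. Since $D^2\Phi\,\nabla\Phi=0$, it follows that $D^2\Phi(e^{i\theta},e^{i\theta})=\Delta\Phi$. By the pursuit law, $\P_{j-1}(t)-\P_j(t)$ also has direction $e^{i\theta}$. Taylor's formula at $(\P_j(t),\tau_j)$ therefore gives
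\[
\Phi(\P_{j-1}(t),\tau_{j-1})=\Phi+h_j(\Delta\Phi-\partial_\tau\Phi)+O(k_j^3).
\]
Hence $e_j\le(1+Ck_j^2)e_{j-1}+Ck_j^3$. By \eqref{eq:ksum} and induction, $e_j\le C\sqrt\epsilon$ for all $j\le J$. For small $\epsilon$, this also keeps the cycles inside the tube.

\textbf{Step 3: the stopping index.} Take any sequence of chains with $\epsilon\to0$. Along a subsequence, $\tau_J\to\tau\le\tau_*$ and $\P_J$ converges in $C^2$. The limit has constant positive speed and turning number one, and it lies in $\Gamma(\tau)$. So it runs once around $\Gamma(\tau)$. By the choice of $M$ and $v_*$, we eventually have $\|\kappa_J\|<M$ and $v_J>v_*$. The definition of $J$ then forces $\tau_J\ge\tau_*$, so $\tau=\tau_*$ and eventually $\kappa_J>0$. As the sequence was arbitrary, $\P_J$ is convex whenever $\epsilon$ is sufficiently small.
\end{proof}

\subsection{Small speed ratios}
The restriction on the ratios cannot be removed. The reason is that a slow pursuer responds mainly to where the evader spends its time, and so it can be made to circulate in the wrong direction.

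\begin{theorem}[Failure for small ratios]\label{thm:counter}
For every sufficiently small $n>0$ there is a smooth Jordan curve $\E$ such that, with $v_j=n^j$, no cycle $\P_j$ is convex. Moreover, no subsequence of $(\P_j-\overline\P_j)/v_j$ converges uniformly to a circle traversed once.
\end{theorem}

\begin{proof}
Let $\mathcal O_+$ and $\mathcal O_-$ be the sets of closed paths of unit speed for which some $\P_j$ is convex and runs counterclockwise or clockwise, respectively. They are disjoint by Proposition~\ref{prop:convex}.

\textbf{Step 1: $\mathcal O_\pm$ are open in the uniform norm.} Let $\P_j$ be convex. By Proposition~\ref{prop:convex}, $\P_j-\P_{j+1}$ and $\P_{j+1}-\P_{j+2}$ never vanish. So $\P_{j+1}$ is $C^1$, and $\P_{j+2}$ is $C^2$ with non-vanishing curvature. A uniformly small change of $\E$ changes these three cycles uniformly little, by Proposition~\ref{prop:cycle}(b). By \eqref{eq:law}, it changes $\P_{j+1}$ little in $C^1$, and then $\P_{j+2}$ little in $C^2$. Thus $\P_{j+2}$ remains convex with the same orientation.

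\textbf{Step 2: very slow pursuers of an almost circular motion.} Let $X_n$ be uniformly bounded closed paths that converge a.e., as $n\to0$, to $Z(t)=ae^{-it}$ with $|a|=1$. Let $Y_n$ be their cycles, with speeds $w_n\to0$. Every subsequential limit of $Y_n$ is a constant $y$. Since $\int F(X_n-Y_n)\,dt=0$, it satisfies $\int F(Z-y)\,dt=0$. So $y$ is the critical point of the strictly convex radial function $y\mapsto\int|Z-y|\,dt$, that is, $y=0$.

Hence $Y_n\to0$ uniformly, and $Y_n'/w_n=F(X_n-Y_n)\to Z$ a.e. It follows that $(Y_n-\overline Y_n)/w_n\to iZ$ uniformly. The same formula shows that this convergence is in $C^1$ if $X_n\to Z$ uniformly, and in $C^2$ if $X_n\to Z$ in $C^1$.

\textbf{Step 3: a Jordan curve in $\mathcal O_-$.} Consider the region
\[
\bigl\{re^{i\vartheta}:\ \sqrt n\le\vartheta\le2\pi-\sqrt n,\quad 1+\sqrt n\,\sin(\vartheta/n)\le r\le2\bigr\},
\]
with its four corners smoothed along arcs of length at most $n$. Let $X_n$ run counterclockwise around its boundary, with period $2\pi$ and constant speed $\Lambda_n$, starting at the beginning of the inner side. The inner side is traversed with $\vartheta$ decreasing. Its length over a fixed interval of angles of size $\beta$ is $(2/\pi+o(1))\beta n^{-1/2}$, while the other three sides have bounded length. Therefore $X_n(t)\to e^{-it}$ for $0<t<2\pi$, and the first pursuer has speed $n\Lambda_n\to0$.

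Apply Step~2 three times, centering and rescaling to unit speed after each application. The normalized third cycle converges in $C^2$ to a clockwise circle. So $X_n/\Lambda_n\in\mathcal O_-$ for all small $n$.

\textbf{Step 4: connectedness.} Fix such an $n$. Join $X_n/\Lambda_n$ to a counterclockwise circle by a continuous one-parameter family of smooth Jordan curves, for instance by normalizing the images of concentric circles under a Riemann map. The two ends of the family lie in the disjoint open sets $\mathcal O_-$ and $\mathcal O_+$. Hence some member $\E$ lies in neither set. The normalized cycles of this $\E$ also lie outside $\mathcal O_+\cup\mathcal O_-$, which is open and contains every circle of unit speed traversed once. This proves both assertions.
\end{proof}

\section{Comparison with Known Results}\label{sec:compare}
\subsection{The limit $n\to1$}
By \eqref{eq:sweep}, Theorem~\ref{thm:area} is equivalent to
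\begin{equation}\label{eq:equiv}
\frac12\int\rho^2\,d\theta\le(1-n^2)A(\E).
\end{equation}
Let $\E$ be smooth and convex, of length $L=2\pi$, and let $n\to1$. By Lemma~\ref{lem:step}, $\rho=\rho(0)(1+O(k))$ and $\kappa-\lambda=(\rho\lambda)'/U=O(k)$. The identity $\int(1-U)\,dt=2\pi(1-n)$ then gives $\rho^2/k^2\to2\pi/\int\kappa^2\,dt$. So \eqref{eq:equiv} becomes
\[
\int\kappa^2\,dt\ge\frac{\pi L}{A(\E)},
\]
which is Gage's inequality \cite{Gage83}.

\subsection{The ellipse}
Let $\E$ be an ellipse with semi-axes $a>b$ and perimeter $L$. By Theorem~\ref{thm:area}, for no $n\in(0,1)$ is the cycle similar to $\E$. This proves and strengthens the numerical observation of \cite{Y24,Y26}. Combining the theorem with \eqref{eq:sweep} and the isoperimetric inequality for $\P$, we get
\[
ab-\Bigl(\frac{nL}{2\pi}\Bigr)^2\le\frac1{2\pi}\int\rho^2\,d\theta<(1-n^2)\,ab .
\]
For $a=1$ and $b=n=1/2$, the root mean square of $\rho$ with respect to $\theta$ therefore lies between $0.592$ and $0.613$. This is consistent with the range $0.4294\le\rho\le0.8313$ computed in \cite{Y26}.

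\section{Conclusion}
A slower pursuer turns every non-circular convex path into a strictly rounder one, and the gain in area is given exactly by \eqref{eq:Dsum} and \eqref{eq:key}. Hathaway's circle is thus the only convex shape that pursuit reproduces. It is also the limiting shape for every convex path when pursuit is repeated with speeds tending to zero. For a smooth Jordan curve the same limit is reached if the speed ratios are close enough to one, but it need not be reached if they are small.

\section{Future Work}
Three questions remain. First, we have proved convergence of all derivatives in Theorem~\ref{thm:round} only when $\sup n_j<1$, and we do not know whether this condition is needed. Second, the constant $c$ in \eqref{eq:stab} depends on a lower bound for $q(\E)$, and it would be interesting to know whether it can be taken absolute. Third, Theorems~\ref{thm:jordan} and~\ref{thm:counter} leave open whether a single ratio $n<1$ makes every smooth Jordan curve round, and what the cycles of the exceptional curves converge to.

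\end{document}
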